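# Branch-and-Cut Needs Quasi-Polynomial Size on $n$-fold Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-fold integer program with fixed blocks and $N$ bricks can be solved by augmentation in time near-linear in $N$. Altmanová, Knop, and Koutecký implemented such an algorithm and asked on which instances it could beat a generic solver. In their experiments the generic solver did not slow down as $N$ grew.

We prove that in the worst case it must. We give a fixed $n$-fold structure, with one linking row and entries of absolute value at most 3, on which every branch-and-cut tree has size $N^{\Omega(\log N/\log\log N)}$. The bound is unconditional and allows arbitrary split disjunctions and split cuts with unbounded coefficients. It holds even if every node may solve, for free, a mixed-integer relaxation with $N^{1/7}$ integrality constraints. It also holds for the scheduling model used in those experiments, with 14 fixed job sizes. Conversely, trees of size $N^{O(\log N)}$ exist for all $n$-fold programs with fixed blocks and polynomially bounded variables.

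## 1 Introduction

We study integer programs with finite bounds,
$$\min\{wx \mid Ax=b,\ l\le x\le u,\ x\in\mathbb Z^{Nt}\},\qquad A=E^{(N)}=\begin{pmatrix}E_1&\cdots&E_1\\E_2&&\\&\ddots&\\&&E_2\end{pmatrix},\tag{ILP}$$
where $E_1\in\mathbb Z^{r\times t}$ and $E_2\in\mathbb Z^{s\times t}$ have entries bounded by $\Delta$. These are the *$N$-fold IPs*. Their variables form $N$ *bricks* $x^1,\dots,x^N$ of size $t$. For fixed blocks, Hemmecke, Onn, and Romanchuk [11] solved (ILP) by Graver basis augmentation in time cubic in $N$. Altmanová, Knop, and Koutecký [1] lowered this to $N^2\log N$, and near-linear algorithms followed.

**Proposition 1** ([13]). *An $N$-fold IP whose numbers have at most $\varphi$ bits can be solved in time $(rs\Delta)^{O(r^2s+s^2)}\varphi^2\,Nt\log^{O(1)}(Nt)$.*

Much of [1] concerns the practical value of such algorithms. Its authors looked for $N$-fold instances on which a generic MILP solver deteriorates as the number of bricks grows, since that would give augmentation a chance to win. They found none.

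This leaves open whether branch-and-cut already exploits the $N$-fold structure implicitly. With good choices of branchings and cuts, it might need only $f(r,s,t,\Delta)\cdot\mathrm{poly}(N)$ nodes. Classical examples such as Jeroslow's [15] do not decide the matter, because a single cut solves them. Hardness assumptions do not help either, since the problem is easy.

### 1.1 Our Contributions

We show that branch-and-cut is not polynomial on $N$-fold IP, even for one fixed pair of small blocks. For $x\in\mathbb R^3$ write $T(x)=x_1+x_2+x_3$, and consider
$$\sum_{j=1}^N T(x^j)=3,\qquad |T(x^j)|\le2,\quad |4x^j_c-T(x^j)|\le 2\ \ (c=1,2,3),\quad x^j\in\mathbb Z^3.\tag{Par}$$
With four more variables per brick, this is an $N$-fold IP with $r=1$, $s=4$, $t=7$, $\Delta=3$ and bounds $\pm2$. It is infeasible. Indeed, $T(x^j)=\pm1$ would force $x^j=0$, so every $T(x^j)$ is even.

A branching or a cut has *order $k$* if its validity follows from the integrality of $k$ integer linear forms (Definition 5). Branching on a variable or on a general split disjunction has order 1. So do Chvátal–Gomory cuts, Gomory mixed-integer cuts and all other split cuts. Larger orders cover multi-row cuts and exact solution of mixed-integer relaxations. The size of a tree counts both nodes and cuts.

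**Theorem 2.** *Every branch-and-cut tree of order at most $N^{1/7}$ that refutes (Par) has size $N^{\Omega(\log N/\log\log N)}$.*

The bound carries over to makespan minimization, one of the two test problems of [1]. With job sizes $p$, job multiplicities $\mathbf n$ and $N$ identical machines, the question of whether makespan $B$ is attainable is modelled by
$$\sum_{j=1}^N y^j=\mathbf n,\qquad p\,y^j\le B,\qquad 0\le y^j\le \mathbf n,\qquad y^j\text{ integral}.\tag{Sched}$$

**Theorem 3.** *There are fixed $p\in\mathbb N^{14}$ and $B\in\mathbb N$ such that for all large $N$ and a suitable $\mathbf n$, (Sched) is infeasible and every branch-and-cut tree of order at most $N^{1/7}$ that refutes it has size $N^{\Omega(\log N/\log\log N)}$. This remains true if the constraints of each machine are replaced by their integer hull.*

The model in [1] minimizes the number of unscheduled jobs. Proving that this number is positive is the same as refuting (Sched).

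Both bounds are optimal up to the factor $\log\log N$ in the exponent.

**Theorem 4.** *Fix $E_1$ and $E_2$. If $\|u-l\|_\infty\le N^{O(1)}$, then infeasibility of (ILP), or the optimality of its optimal value, has a proof by a branch-and-cut tree of order 1 and size $N^{O(\log N)}$.*

To prove Theorem 2, we send the endpoint of a random walk down the tree. With non-negligible probability it lands, with room to spare, in a region containing only an $N^{-\Omega(1)}$ fraction of the leaves. Such a region can be thin in only polylogarithmically many directions. We combine steps of the walk into new steps that cancel in these directions, and show that a slightly shorter walk with the new steps stays inside the region. This can be repeated $\Omega(\log N/\log\log N)$ times. The steps always retain enough arithmetic structure that no single leaf can contain the walk.

The results are asymptotic, and the constants are far too weak to predict running times for practical $N$. They concern branching and cutting in the given variables. They do not cover reformulations with new integer variables, dominance arguments, or the reuse of non-convex conflict constraints across subtrees.

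### 1.2 Related Work

Lower bounds for $N$-fold IP have mostly concerned the dependence on the blocks and are conditional; see Hunkenschröder et al. [12]. Ours concerns the dependence on $N$ for a class of algorithms.

Branching on general split disjunctions is the Stabbing Planes proof system of Beame et al. [3]. Dadush and Tiwari [4] and Dey, Dubey, and Molinaro [6] proved exponential lower bounds for programs with exponentially many constraints. The compact variant in [4] uses continuous variables. Superpolynomial bounds for compact pure integer programs were obtained by monotone interpolation: by Pudlák [18] for cutting planes, by Dash [5] for split cuts, and by Gläser and Pfetsch [9] for general trees. Fleming et al. [8] treated trees with small coefficients, and de Rezende et al. [7] treated tree-like semantic systems with bounded line size. These bounds concern families such as clique–coloring programs and random formulas, which have no fixed block structure. We know of no earlier superpolynomial bound for general branch-and-cut on pure $N$-fold IPs with fixed blocks.

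Several of our tools are borrowed.

- The halving argument for Theorem 4 adapts the refutations of Tseitin formulas in [3]; see also [4].
- We use Kane's sensitivity bound [16]. Lemma 13, which we derive from it, is a variant of the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio, and Tan [17].
- Lemma 16 uses the Fourier method of Esseen and Halász [10], and Lemma 17 uses dissociated sets [19].
- Lemma 9 is a planting argument in the spirit of Janson's inequality [14]. The notion of spreadness, and the extremal choice of $\pi_0$ in Section 5, follow work on sunflowers [2].

## 2 Preliminaries

### 2.1 Branch-and-cut trees

**Definition 5** (Branch-and-cut tree). A *branch-and-cut tree of order $k$* refuting a polytope $P\subseteq\mathbb R^n$ is a finite rooted tree whose nodes carry polytopes, with $P$ at the root. At a node carrying $R$ there are a matrix $\Pi\in\mathbb Z^{k\times n}$ and $q\ge0$ rational closed halfspaces $H_1,\dots,H_q$ with
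$$\{x\in R\mid \Pi x\in\mathbb Z^k\}\subseteq H_1\cup\dots\cup H_q .$$
The children of the node carry $R\cap H_1,\dots,R\cap H_q$. The *size* is the number of nodes.

Thus $q\ge2$ is a branching, $q=1$ is a cut, and $q=0$ closes the node. Globally valid cuts are placed at the top of the tree and counted once. To prove that the optimum exceeds an integer $\gamma$ means to refute $P\cap\{wx\le\gamma\}$.

We allow inequalities with zero normal vector. Trees can then be *pulled back*: if an affine map with integer coefficients sends $P'$ into $P$, substitution turns a tree for $P$ into a tree for $P'$ of the same size and order.

A *partition tree of order $k$* for $P$ is a binary tree in which each inner node tests whether $hx\le\theta$ or $hx>\theta$, with $h$ and $\theta$ integral. For each leaf there must be a $\Pi\in\mathbb Z^{k\times n}$ such that no $x\in P$ reaching that leaf has $\Pi x\in\mathbb Z^k$.

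**Lemma 6.** *A branch-and-cut tree of size $S$ yields a partition tree of the same order with $S$ leaves.*

*Proof.* Replace each node by a chain that tests $H_1,\dots,H_q$ in turn and moves to the $i$-th child at the first success. Points that fail all the tests go to a leaf, which is certified by the matrix $\Pi$ of the node. ∎

### 2.2 Random multisets

For a measure $\nu$ on a finite set, $\mathrm{Po}(\nu)$ is the random multiset in which the multiplicities $X(\xi)$ are independent Poisson variables with means $\nu(\xi)$. We write $+$ for the union of multisets and $\Sigma X$ for the sum of the elements of $X$. The union of independent samples of $\mathrm{Po}(\nu)$ and $\mathrm{Po}(\nu')$ has distribution $\mathrm{Po}(\nu+\nu')$. For every nonnegative function $F$,
$$\mathbb E[X(\xi)F(X)]=\nu(\xi)\,\mathbb E F(X+\xi).\tag{1}$$

We use Bernstein's inequality in the following form. Consider a sum of a Poisson number of independent, identically distributed symmetric variables bounded by $\beta$. If the sum has variance $V$, it exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+\beta x))$.

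**Proposition 7** (Kane [16, Theorem 1]). *Let $F$ be the indicator of an intersection of at most $q$ halfspaces, where $q\ge2$. For uniform $x\in\{\pm1\}^n$, the expected number of coordinates whose negation changes $F(x)$ is $O(\sqrt{n\log q})$.*

**Lemma 8** (Midpoints). *Let $\nu$ be a symmetric measure on vectors, let $X\sim\mathrm{Po}(2\nu)$, and let $Y,U\sim\mathrm{Po}(\nu)$ be independent. For every set $\mathcal B$,*
$$\Pr[\Sigma Y+\Sigma U\in \mathcal B\text{ and }\Sigma Y-\Sigma U\in \mathcal B]\ge\Pr[\Sigma X\in \mathcal B]^2 .$$

*Proof.* Sample $X$ and give its elements random signs twice, independently. Each signed multiset is distributed as $X$, and given $X$ the two are independent and identically distributed. By Cauchy–Schwarz, both sums lie in $\mathcal B$ with probability at least $\Pr[\Sigma X\in\mathcal B]^2$. Split the first signed multiset into $Y$ and $U$ according to whether the two signs agree. ∎

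A random multiset is *$n$-spread up to order $q$* with respect to a measure $\rho$ if the following holds for all $j\le q$ and all $\xi_1,\dots,\xi_j$. The expected number of ordered $j$-tuples of distinct elements with values $\xi_1,\dots,\xi_j$ is at most $n^j\prod_i\rho(\xi_i)$. Here different copies of a value count as distinct elements.

**Lemma 9** (Planting). *Let $W\sim\mathrm{Po}(\lambda\rho)$. Let $\pi$ be an independent random multiset of size at most $q$ that is $n$-spread up to order $q$. If $J\in\mathbb N$ satisfies $2qnJ\le\lambda$, then every family $\mathcal F$ of multisets has*
$$\Pr[W+\pi\in\mathcal F]\ge\tfrac12\left(\Pr[W\in\mathcal F]-e^{-J/16}\right).$$

*Proof.* Put $\lambda'=\lambda/J$ and write $W=W_1+\dots+W_J$ with independent $W_i\sim\mathrm{Po}(\lambda'\rho)$. For fixed $\pi$, the density of $W_1+\pi$ with respect to $W_1$ is
$$\ell_\pi(W_1)=\prod_\xi \frac{(W_1(\xi))_{\pi(\xi)}}{(\lambda'\rho(\xi))^{\pi(\xi)}},$$
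where $(\cdot)_i$ is the falling factorial. A Poisson variable $Z$ with mean $x$ satisfies $\mathbb E(Z)_i(Z)_{i'}=\sum_j\binom ij\binom{i'}jj!\,x^{i+i'-j}$. Hence $\mathbb E\,\ell_\pi\ell_{\pi'}$ is a sum over the partial matchings between equal elements of $\pi$ and $\pi'$. Each matching contributes the product of $1/(\lambda'\rho(\xi))$ over its pairs.

Let $\pi'$ be an independent copy of $\pi$. By spreadness, the matchings that cover a given set of $j$ elements of $\pi$ contribute at most $(n/\lambda')^j$ in expectation. So $\ell=\mathbb E_\pi\ell_\pi$ satisfies $\mathbb E\ell=1$ and $\mathbb E\ell^2\le\sum_{j\ge0}(qn/\lambda')^j\le2$.

For each $i$ we have $\Pr[W+\pi\in\mathcal F]=\mathbb E[1_{\mathcal F}(W)\ell(W_i)]$. The same therefore holds with $\ell(W_i)$ replaced by its average over $i$. By the lower-tail inequality for sums of independent nonnegative variables, this average is below $1/2$ with probability at most $\exp(-(J/2)^2/(2\cdot 2J))=e^{-J/16}$. ∎

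## 3 Stable States

In this section we define the invariant of the proof (Definition 10). We show that it holds initially (Lemma 11) and that it cannot be confined to a single leaf (Lemma 12).

Let $v_1=(0,1,1)$, $v_2=(1,0,1)$ and $v_3=(1,1,0)$. The key fact is that $\mathbf 1=(v_1+v_2+v_3)/2$ is an integer vector. Substituting $x=\sum_c y_cv_c$ turns the eight inequalities of a brick of (Par) into $\|y\|_1\le1$. They therefore describe the octahedron $Q=\operatorname{conv}\{\pm v_1,\pm v_2,\pm v_3\}$, and the relaxation of (Par) contains
$$P_N=\Big\{x\in Q^N\ \Big|\ \sum_jx^j=\mathbf 1\Big\}.$$

Throughout Sections 3–5, $N$ is sufficiently large and
$$L=\lceil\ln N\rceil,\qquad \Lambda=N^{1/100},\qquad\varepsilon=10^{-4}.$$
We fix a partition tree for $P_N$ of order $k\le N^{1/7}$ with $S$ leaves, and assume that $8N+2S\le e^{L^2}$. All asymptotic notation refers to $N\to\infty$ and is uniform in the other data.

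**Laws and steps.** A *law* is a finitely supported distribution $\mathcal D$ on $\{\alpha\in\mathbb Z^N\mid\sum_j\alpha_j=1\}$. Write $\alpha\otimes v=(\alpha_1v,\dots,\alpha_Nv)$. A *step* of $\mathcal D$ is a pair $\xi=(\alpha-\alpha',c)$, where $\alpha,\alpha'\sim\mathcal D$ and the uniform *direction* $c\in\{1,2,3\}$ are independent. In linear expressions, $\xi$ stands for the vector $(\alpha-\alpha')\otimes v_c$, whose bricks sum to zero. We denote the distribution of a step by $\rho$. It is symmetric.

**Constraints.** A *constraint* $a$ is an inequality $h_ax\le\theta_a$ with $h_a\in\mathbb Z^{3N}$ and $\theta_a\in\frac14\mathbb Z$. Its *negation* $\neg a$ is $-h_ax\le-\theta_a-\frac14$. We label the two edges leaving an inner node with the tested constraint and its negation. Let $\mathcal C$ consist of all these labels and the $8N$ inequalities of $Q^N$. Then $|\mathcal C|\le e^{L^2}$.

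Sums of steps miss the linking equations of $P_N$. Adding an offset $\frac12\sum_c\alpha_c\otimes v_c$, with $\alpha_1,\alpha_2,\alpha_3$ drawn from $\mathcal D$, would repair this. Until Lemma 12 we account only for the median effect of this offset. Let $\mu_c(h)$ be the midpoint of the interval of medians of $h(\alpha\otimes v_c)$ for $\alpha\sim\mathcal D$, and put
$$o_{\mathcal D}(h)=\tfrac12\sum_{c}\mu_c(h)\in\tfrac14\mathbb Z,\qquad f_a(x)=\theta_a+\tfrac18-h_ax-o_{\mathcal D}(h_a).$$
Then $f_{\neg a}=-f_a$. For integral $x$ we have $f_a(x)\in\frac18+\frac14\mathbb Z$, and we say that the pair $(\mathcal D,x)$ *satisfies* $a$ if $f_a(x)>0$.

Every pair satisfies exactly one of $a$ and $\neg a$, so it reaches a unique leaf. For $K\subseteq\mathcal C$, let $R(K)$ be the set of leaves reached by pairs that satisfy all of $K$, over all laws and all integral points.

**Definition 10** (Stable state). A tuple $(\mathcal D,z,m,K)$ is a *stable state* if $z\in\mathbb Z^{3N}$ has bricks summing to zero, $K\subseteq\mathcal C$ contains the inequalities of $Q^N$, and for every $\lambda\in[0,m]$,
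$$\Pr_{X\sim\mathrm{Po}(\lambda\rho)}\big[(\mathcal D,z+\Sigma X)\text{ satisfies }K\big]\ge1-\varepsilon .$$

**Lemma 11** (Initial state). *There is a stable state with $m=N^{1/3}$.*

*Proof.* Let $\mathcal D$ be uniform on the unit vectors, let $z=0$, and let $K$ consist of the inequalities of $Q^N$. Each of them involves one brick, so its medians vanish. With probability $1-O(m^2/N)$, the $2|X|$ unit vectors drawn for $X$ are distinct, and then $\Sigma X\in Q^N$. ∎

**Lemma 12** (No single leaf). *Every stable state with $m\ge N^{1/6}$ has $|R(K)|\ge2$.*

*Proof.* Clearly $R(K)\neq\emptyset$. Suppose that it is a single leaf, certified by $\Pi$. Adding the labels on the path to this leaf to $K$ does not change which pairs satisfy $K$, so we assume that $K$ contains them. We shall find a real point $x$ with $\sum_jx^j=\mathbf 1$, with $h_ax\le\theta_a$ for all $a\in K$, and with $\Pi x\in\mathbb Z^k$. Such a point lies in $P_N$ and reaches the leaf, a contradiction.

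Consider the polyhedron
$$G=\Big\{\Pi y\ \Big|\ \sum_j y^j=0,\ \ h_a(z+y)+o_{\mathcal D}(h_a)\le\theta_a\text{ for all }a\in K\Big\}\subseteq\mathbb R^k .$$
We first show that
$$\Pr_{\xi\sim\rho}[2\Pi\xi\notin G]\le 1/100.\tag{2}$$
Let $G_0=G\cap(-G)$ and $X\sim\mathrm{Po}(m\rho)$, and let $g_1,\dots,g_n$ be the images under $\Pi$ of the elements of $X$. With fresh random signs, $\sum_i\pm g_i\in G_0$ has probability at least $1-2\varepsilon$. So with probability at least $1-11\varepsilon$ over $X$, its probability over the signs exceeds $13/16$.

Fix such an $X$ and put $M=\sum_ig_ig_i^{\mathsf T}$. For every $\phi\in\mathbb R^k$, the Paley–Zygmund inequality shows that $|\phi\cdot\sum_i\pm g_i|\ge\frac12\sqrt{\phi^{\mathsf T}M\phi}$ with probability at least $3/16$. Hence the support function of $G_0$ at $\phi$ is at least $\frac12\sqrt{\phi^{\mathsf T}M\phi}$.

Let $M^+$ be the pseudoinverse of $M$. The numbers $g_i^{\mathsf T}M^+g_i$ sum to at most $k$, so all but $16k$ of them are at most $1/16$. For those indices, Cauchy–Schwarz gives $2\phi\cdot g_i\le\frac12\sqrt{\phi^{\mathsf T}M\phi}$ for all $\phi$, and so $2g_i\in G_0$. Given $n$, the elements of $X$ are independent samples of $\rho$, and $n\ge m/2$ with probability $1-o(1)$. The probability in (2) is therefore at most $11\varepsilon+32k/m+o(1)\le1/100$.

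Now draw $\alpha_c,\alpha'_c\sim\mathcal D$ independently for $c=1,2,3$. Put $\omega=\sum_c\alpha_c\otimes v_c$ and $\omega'=\sum_c\alpha'_c\otimes v_c$. A sample of $\mathrm{Po}(\rho)$ consists of exactly one step in each direction with probability $1/(27e)$. By stability with $\lambda=1$, the pair $(\mathcal D,z+\omega-\omega')$ violates $K$ with probability at most $27e\varepsilon$.

Let $\xi_c=(\alpha_1-\alpha_c)\otimes v_c$ for $c=2,3$. Since $8\cdot27e\varepsilon+2\cdot\frac3{100}<1$, Markov's inequality and (2) allow us to fix $\alpha_1,\alpha_2,\alpha_3$ so that

- the conditional probability of a violation is less than $1/8$, and
- $2\Pi\xi_2$ and $2\Pi\xi_3$ lie in $G$.

For each $a\in K$, with probability at least $1/8$ we have $h_a(\alpha'_c\otimes v_c)\le\mu_c(h_a)$ for all three $c$. Some such outcome causes no violation, and it has $h_a\omega'\le2o_{\mathcal D}(h_a)$. Thus
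$$h_a(z+\omega)-o_{\mathcal D}(h_a)\le\theta_a\qquad\text{for all }a\in K.\tag{3}$$
By convexity, $\Pi(\xi_2+\xi_3)=\Pi y$ for some $y$ as in the definition of $G$. Let $x=z+(y+\omega)/2$. Its bricks sum to $\mathbf 1$, and averaging (3) with the inequalities for $y$ gives $h_ax\le\theta_a$. Finally, $\omega+\xi_2+\xi_3=2\,\alpha_1\otimes\mathbf 1$, so $\Pi x=\Pi(z+\alpha_1\otimes\mathbf 1)$ is integral. ∎

## 4 Descending the Tree

In this section and the next we fix $\mathcal D$, $z$ and $m\in[N^{1/6},N^{1/3}]$. Here we show that the number of reachable leaves can be reduced by a polynomial factor, with all constraints still holding by a large margin with non-negligible probability (Lemma 14).

For a constraint $a$, let $q_a$ be the least $q\ge0$ with $\rho(|h_a\xi|>q)\le1/\Lambda$. Put
$$\sigma_a=\max\{q_a,\ 1/(100\Lambda)\},$$
and note that $\sigma_{\neg a}=\sigma_a$. We say that $a$ *holds firmly* at $x$ if $f_a(x)\ge3\Lambda\sigma_a$.

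**Lemma 13** (Thin boundary). *Let $\emptyset\ne F\subseteq\mathcal C$, let $X\sim\mathrm{Po}(m\rho)$, and let $M=\min_{a\in F}f_a(z+\Sigma X)/\sigma_a$. Then $\Pr[|M|<3\Lambda]\le N^{-1/20}$.*

*Proof.* If $q_a=0$, then $|f_a|/\sigma_a>3\Lambda$ at all integral points. So whenever $|M|<3\Lambda$, the minimum is attained by some $a$ with $q_a>0$. For such $a$ we have $\sigma_a=q_a$, and minimality of $q_a$ and symmetry give $\rho(h_a\xi\le-\sigma_a)\ge1/(2\Lambda)$.

By the Chernoff bound, except with probability $e^{L^2-m/(16\Lambda)}$, the multiset $X$ contains at least $m/(4\Lambda)$ steps with $h_a\xi\le-\sigma_a$ for every such $a$. Negating one of these steps lowers $f_a/\sigma_a$ by at least 2. Hence, if also $|M|<3\Lambda$ and $M\in[i,i+1)$, then at least $m/(4\Lambda)$ single negations destroy the event $M\ge i$.

Given the steps up to sign, the event $M\ge i$ is an intersection of at most $e^{L^2}$ halfspaces in the signs. By Proposition 7, the expected number of negations that change it is $O(L\sqrt m)$. We apply Markov's inequality and sum over the $O(\Lambda)$ relevant integers $i$. This gives probability $O(\Lambda^2L/\sqrt m)=o(N^{-1/20})$. ∎

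**Lemma 14** (Descent). *Let $(\mathcal D,z,m,K)$ be stable and let $d=\lfloor L/30\rfloor$. There is a set $K'$ with $K\subseteq K'\subseteq\mathcal C$ such that $|R(K')|\le\max\{1,(2/3)^d|R(K)|\}$ and*
$$\Pr_{X\sim\mathrm{Po}(m\rho)}[\text{all of }K'\text{ holds firmly at }z+\Sigma X]\ge e^{-L^3}.$$

*Proof.* We maintain a set $R$ of leaves and an event. Initially $R=R(K)$, and the event is that all of $K$ holds firmly. By stability and Lemma 13, it has probability at least $1/2$.

We perform $d$ rounds, stopping early if $|R|=1$. In each round we choose a node whose subtree contains between one third and two thirds of $R$. Let $F$ be the set of labels on the path to this node. By Lemma 13, except with probability $N^{-1/20}$, one of the following occurs:

1. all of $F$ holds firmly;
2. the negation of some member of $F$ holds firmly.

We intersect our event with whichever alternative leaves the larger probability. In case 1 we keep the part of $R$ inside the subtree, and in case 2 the part outside it. Since $3^{-d}/2\ge3N^{-1/20}$, each round keeps at least a third of the probability.

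Finally, for every round of type 2 we fix by averaging which negation holds firmly. This costs a factor of at most $e^{L^2}$ per round. Let $K'$ consist of $K$, the sets $F$ from the rounds of type 1, and the chosen negations. Then $R(K')\subseteq R$, and all of $K'$ holds firmly with probability at least $\frac123^{-d}e^{-dL^2}\ge e^{-L^3}$. ∎

## 5 Restoring Stability

We now raise the probability $e^{-L^3}$ back to $1-\varepsilon$, losing only a polylogarithmic factor in $m$.

**Lemma 15** (Restoration). *Let $z\in\mathbb Z^{3N}$ have bricks summing to zero, and let $K\subseteq\mathcal C$ contain the inequalities of $Q^N$. Suppose that for $X\sim\mathrm{Po}(m\rho)$, all of $K$ holds firmly at $z+\Sigma X$ with probability at least $e^{-L^3}$. Then there is a stable state $(\mathcal D',z',m/L^{55},K)$.*

We first find the thin directions (Lemma 16), and then construct a law whose steps cancel in them (Lemma 17).

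For $I\subseteq\mathcal C$, let $\Omega_I$ be the set of steps with $|h_b\xi|\le2\sigma_b$ for all $b\in I$. Let $\rho_I$ be the restriction of $\rho$ to $\Omega_I$, without renormalization. We say that $I$ *controls $a$ at scale $\tau$* if there are real numbers $\gamma_b$, $b\in I$, such that the *residual* $\tilde h_a=h_a-\sum_{b\in I}\gamma_bh_b$ satisfies
$$\sum_{b\in I}|\gamma_b|\sigma_b\le\frac{\tau}{\sqrt\Lambda}\qquad\text{and}\qquad m\sum_\xi\rho_I(\xi)\min\Big\{1,\Big(\frac{\tilde h_a\xi}{\tau}\Big)^2\Big\}\le L^8.\tag{4}$$

**Lemma 16** (Few thin directions). *Let $\tau_a\ge\Lambda\sigma_a$ for $a\in K$, and let $U\sim\mathrm{Po}(m\rho/2)$. Suppose that*
$$\Pr[\,|h_a\Sigma U|\le\tau_a\text{ for all }a\in K\,]\ge e^{-3L^3}.$$
*Then some $I\subseteq K$ with $|I|\le L^4$ controls every $a\in K$ at scale $\tau_a$.*

*Proof.* Put $\bar h_a=h_a/(L^2\tau_a)$ and
$$\Phi(I)=\mathbb E\exp\Big(-\tfrac12\sum_{b\in I}(\bar h_b\Sigma U)^2\Big).$$
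By assumption, $\Phi(I)\ge e^{-3L^3-1}$ whenever $|I|\le L^4$. Starting from $I=\emptyset$, add a constraint $a\in K\setminus I$ to $I$ as long as there is one with $\Phi(I\cup\{a\})\le0.99\,\Phi(I)$. This stops with $|I|=O(L^3)$, so $|I|\le L^4$.

A member of $I$ is controlled with residual zero. So fix $a\in K\setminus I$. For a linear form $h$ let
$$D(h)=\tfrac m2\sum_\xi\rho(\xi)(1-\cos h\xi),$$
so that $\mathbb E\,e^{\mathrm i\,h\Sigma U}=e^{-D(h)}$. With independent standard Gaussians $y_b$, define for $y\in\mathbb R$
$$\Gamma(y)=\mathbb E\exp\Big(-D\Big(y\bar h_a+\sum_{b\in I}y_b\bar h_b\Big)\Big)=\mathbb E\Big[\cos(y\bar h_a\Sigma U)\,e^{-\frac12\sum_{b\in I}(\bar h_b\Sigma U)^2}\Big].$$
We have $\Gamma(y)\le\Phi(I)$, and the Gaussian mean of $\Gamma$ is $\Phi(I\cup\{a\})>0.99\,\Phi(I)$. Hence $\mathcal T=\{y\mid\Gamma(y)\ge\Phi(I)/2\}$ has Gaussian measure at least $0.98$.

The event $\max_b|y_b|>L^2$ has probability at most $2L^4e^{-L^4/2}\le\Phi(I)/4$. So for each $y\in\mathcal T$ there are numbers $y_b$ with
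$$|y_b|\le L^2\qquad\text{and}\qquad D\Big(y\bar h_a+\sum_by_b\bar h_b\Big)\le4L^3.\tag{5}$$
For these numbers and all $\xi\in\Omega_I$ we have $|\sum_by_b\bar h_b\xi|\le2L^4/\Lambda=o(1)$.

Let $\Omega'=\{\xi\in\Omega_I\mid|\bar h_a\xi|>1\}$. By (5), every $y\in\mathcal T$ satisfies
$$\tfrac m2\sum_{\xi\in\Omega'}\rho(\xi)\big(1-\cos(y\bar h_a\xi)-o(1)\big)\le4L^3 .$$
For $|x|>1$, the Gaussian integral of $1-\cos(yx)$ over $\mathcal T$ is at least $1-e^{-1/2}-0.04>1/3$. Integrating over $\mathcal T$ gives $m\rho(\Omega')=O(L^3)$.

The interval $[\frac12,1]$ has Gaussian measure above $0.02$, so we can choose $y\in\mathcal T\cap[\frac12,1]$ and $y_b$ as in (5). Set $\gamma_b=-y_b\tau_a/(y\tau_b)$. Then $\sum_b|\gamma_b|\sigma_b\le2L^6\tau_a/\Lambda$, which gives the first part of (4).

The form in (5) equals $y\tilde h_a/(L^2\tau_a)$. On $\Omega_I\setminus\Omega'$ its values lie in $[-2,2]$, where $1-\cos x\ge x^2/4$. Therefore
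$$m\sum_{\xi\in\Omega_I\setminus\Omega'}\rho(\xi)(\tilde h_a\xi/\tau_a)^2\le128L^7 .$$
Together with the bound on $\rho(\Omega')$, this gives the second part of (4). ∎

**Lemma 17** (New law). *Let $I\subseteq\mathcal C$ with $|I|\le L^4$. There is a law $\mathcal D'$ with $|o_{\mathcal D'}(h_a)-o_{\mathcal D}(h_a)|\le\Lambda\sigma_a$ for all $a\in\mathcal C$ and with the following property. A step $\xi^*$ of $\mathcal D'$ can be sampled together with a multiset $Z^*$ of steps of $\mathcal D$ so that*

1. *$\Sigma Z^*=\xi^*$, $|Z^*|\le L^7$, and all elements of $Z^*$ lie in $\Omega_I$;*
2. *$|h_b\xi^*|\le2\sigma_b/N$ for all $b\in I$;*
3. *$Z^*$ is distributed as $-Z^*$ and is $L^7$-spread with respect to $\rho_I$, up to every order.*

*Proof.* For $\eta\in\mathbb Z^N$ let $V(\eta)=(h_b(\eta\otimes v_c)/\sigma_b)_{b\in I,\,c\le3}$. Call $\eta$ *short* if $\|V(\eta)\|_\infty\le1$. Put $g=L^6$. Draw $\alpha^\circ,\alpha_0\sim\mathcal D$ independently, let $\eta_0=\alpha^\circ-\alpha_0$, and let $\eta_1,\dots,\eta_g$ be independent copies of $\eta_0$. All of them are short with probability at least $1-3|I|(g+1)/\Lambda=1-o(1)$.

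Call an index $i$ *dependent* if $V(\eta_i)$ is within $\ell_\infty$-distance $1/N$ of a combination of the other $V(\eta_{i'})$ with coefficients in $\{0,\pm1\}$. Suppose that all $\eta_i$ are short. Take an inclusion-maximal set $J$ of indices for which the $2^{|J|}$ subset sums of the $V(\eta_i)$, $i\in J$, are pairwise more than $1/N$ apart. Packing gives
$$2^{|J|}\le(2N(g+1)+1)^{3L^4},$$
so $|J|=O(L^5)$. By maximality, every index outside $J$ is dependent.

Let $\mathcal G$ be the event that all $\eta_i$ are short and index 0 is dependent. By exchangeability it has probability $1-o(1)$. Fix a value of $\alpha^\circ$ for which $\mathcal G$ has conditional probability at least $1/2$. On $\mathcal G$, choose $\epsilon_i\in\{0,\pm1\}$ so that
$$\alpha^*=\alpha_0+\sum_{i=1}^g\epsilon_i\eta_i\qquad\text{satisfies}\qquad\|V(\alpha^*-\alpha^\circ)\|_\infty\le1/N .$$
The entries of $\alpha^*$ sum to 1. Let $\mathcal D'$ be the distribution of $\alpha^*$ conditioned on $\mathcal G$.

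A new step is $(\alpha^*-\hat\alpha^*,c)$, where hats denote an independent copy. Let $Z^*$ consist of $(\alpha_0-\hat\alpha_0,c)$ together with all $(\epsilon_i\eta_i,c)$ and $(-\hat\epsilon_i\hat\eta_i,c)$ whose coefficient is nonzero. Properties 1 and 2 are immediate, and exchanging the two copies negates $Z^*$.

Before conditioning, the $2g+1$ differences $\alpha_0-\hat\alpha_0$, $\eta_i$ and $\hat\eta_i$ are independent. Each equals $\pm\eta$ with probability at most $6\rho(\eta,c)$. Conditioning multiplies probabilities by at most 4. Hence $Z^*$ is $24(2g+1)$-spread, which proves property 3.

For the offsets, fix $a$ and $c$, and draw $\alpha\sim\mathcal D$ independently of $\alpha^*$. The number $h_a((\alpha^*-\alpha)\otimes v_c)$ is a sum of $g+1$ terms, each exceeding $\sigma_a$ in absolute value with probability at most $6/\Lambda$. So it lies in $[-(g+1)\sigma_a,(g+1)\sigma_a]$ with probability above $3/4$.

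With probability at least $1/4$, two independent variables differ by at least the difference of their medians. The old and new medians therefore differ by at most $(g+1)\sigma_a$, and the offsets differ by at most $\frac32(g+1)\sigma_a\le\Lambda\sigma_a$. ∎

One difficulty remains. A constraint may react strongly to a few rare steps, as the inequalities of $Q^N$ do. Such a constraint can fail with inverse polynomial probability, so a union bound over $K$ is not available. Steps 3 and 4 below deal with this.

*Proof of Lemma 15.* Throughout, $f_a$ refers to the old law $\mathcal D$. Put $m_1=m/L^{29}$ and $m'=m/L^{55}$.

**Step 1: fixing the directions and scales.** Let $Y,U\sim\mathrm{Po}(m\rho/2)$ be independent. By Lemma 8, all of $K$ holds firmly at both points $z+\Sigma Y\pm\Sigma U$ with probability at least $e^{-2L^3}$. So with probability at least $e^{-3L^3}$ over $Y$, this has conditional probability at least $e^{-3L^3}$. Whenever it occurs,
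$$f_a(z+\Sigma Y)\ge3\Lambda\sigma_a+|h_a\Sigma U|\qquad\text{for all }a\in K.$$
For each such $Y$, Lemma 16 therefore applies with the scales $f_a(z+\Sigma Y)$.

There are at most $e^{2L^6}$ possible sets $I$. Hence a single $I$ serves a family $\mathcal Y$ of these multisets with $\Pr[Y\in\mathcal Y]\ge e^{-3L^6}$. For $a\in K$ define
$$\tau_a=\min_{Y\in\mathcal Y}f_a(z+\Sigma Y)\ge3\Lambda\sigma_a.$$
The minimum is attained because the values are positive and lie in $\frac18\mathbb Z$. Thus $I$ controls each $a\in K$ at scale $\tau_a$, and we fix a corresponding residual $\tilde h_a$.

Call $\xi\in\Omega_I$ *heavy for $a$* if $|\tilde h_a\xi|>\tau_a/L^{10}$, and *light for $a$* otherwise. Let $H_a$ be the set of steps that are heavy for $a$. It is symmetric, and (4) gives
$$m\,\rho(H_a)\le L^{28},\qquad m\sum_{\xi\in\Omega_I\setminus H_a}\rho(\xi)(\tilde h_a\xi)^2\le L^8\tau_a^2.\tag{6}$$
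The first part of (4) also gives, for every vector $x$,
$$|h_bx|\le L^{18}\sigma_b\ \text{ for all }b\in I\quad\Longrightarrow\quad|(h_a-\tilde h_a)x|\le\tau_a/8.\tag{7}$$

**Step 2: shortening the walk.** Write $Y=Y'+W'$, where $Y'$ and $W'\sim\mathrm{Po}(2m_1\rho_I)$ are independent. Fix $Y'$ so that $Y\in\mathcal Y$ has conditional probability at least $e^{-3L^6}$.

Except with probability $e^{-m}$ we have $|W'|\le m$. In that case the vector $(h_b\Sigma W'/\sigma_b)_{b\in I}$ lies in one of at most $(4m+2)^{L^4}\le e^{L^5}$ unit cubes. So for some cube, with probability at least $e^{-4L^6}$, this vector lies in the cube and $f_a(z+\Sigma Y'+\Sigma W')\ge\tau_a$ for all $a\in K$.

Apply Lemma 8 to this event. Fix the first of the two resulting multisets by averaging, and add its sum to $z+\Sigma Y'$. This gives a point $z_1$ such that $W\sim\mathrm{Po}(m_1\rho_I)$ belongs to
$$\mathcal E=\{W\mid f_a(z_1+\Sigma W)\ge\tau_a\ \ \forall a\in K,\quad|h_b\Sigma W|\le\sigma_b\ \ \forall b\in I\}$$
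with probability at least $e^{-8L^6}\ge e^{-L^7}$.

**Step 3: choosing the new center.** For a finite multiset $\pi$ on $\Omega_I$, let $p(\pi)=\Pr[W+\pi\in\mathcal E]$. Choose $\pi_0$ maximizing $p(\pi)e^{-|\pi|/L^{10}}$, and put $p_0=p(\pi_0)$. Then
$$|\pi_0|\le L^{17},\qquad p_0\ge e^{-L^7},\qquad p(\pi_0+\pi)\le e^{|\pi|/L^{10}}p_0\ \text{ for all }\pi.\tag{8}$$
Let $z'=z_1+\Sigma\pi_0$. It differs from $z$ by a sum of steps, so it is integral and its bricks sum to zero.

A *pattern* is a multiset on $\Omega_I$ of size at most $L^{10}$. A pattern $\pi$ is *harmless* if $p(\pi_0+\pi)\ge p_0/4$. We claim that
$$f_a(z'+\Sigma\pi)\ge\tfrac34\tau_a\qquad\text{for every harmless }\pi\text{ and every }a\in K.\tag{9}$$

Fix $\pi$ and $a$. By (1), (6) and (8), the probability that $W+\pi_0+\pi\in\mathcal E$ and $W$ meets $H_a$ is at most
$$\sum_{\xi\in H_a}m_1\rho(\xi)\,p(\pi_0+\pi+\xi)\le e^2p_0/L=o(p_0).$$
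The sum of $\tilde h_a\xi$ over the light elements of $W$ has terms bounded by $\tau_a/L^{10}$ and variance at most $\tau_a^2/L^{21}$. By Bernstein's inequality, it exceeds $\tau_a/8$ in absolute value with probability $e^{-\Omega(L^{10})}=o(p_0)$.

Since $\pi$ is harmless, there is therefore a multiset $W$ with $W+\pi_0+\pi\in\mathcal E$ and $|\tilde h_a\Sigma W|\le\tau_a/8$. Membership in $\mathcal E$ gives $|h_b\Sigma W|\le(1+2|\pi_0|+2|\pi|)\sigma_b$ for $b\in I$. By (7), $|h_a\Sigma W|\le\tau_a/4$. As $f_a(z'+\Sigma\pi+\Sigma W)\ge\tau_a$, claim (9) follows.

**Step 4: the new walk contains only harmless patterns.** Take $\mathcal D'$ from Lemma 17 and fix $\lambda\le m'$. Sample a Poisson number of new steps, with mean $\lambda$, and let $Z$ be the union of their multisets $Z^*$. Then $\Sigma Z$ is the sum of the new steps.

Classify the ordered $j$-tuples of elements of $Z$ according to which entries come from the same new step. A partition of the entries into $i$ classes contributes at most $\lambda^iL^{7j}\rho_I(\xi_1)\cdots\rho_I(\xi_j)$ to the expected number of tuples with values $\xi_1,\dots,\xi_j$. The sum of $\lambda^i$ over all partitions is at most $(\lambda+j)^j$. Hence $Z$ is $2m'L^7$-spread up to order $L^{10}$.

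Suppose that with probability at least $\varepsilon/2$, the multiset $Z$ contains a pattern that is not harmless. Condition on this event and select such a pattern $\pi$. It is $n$-spread up to order $L^{10}$ for $n=4m'L^7/\varepsilon$. Apply Lemma 9 with $q=L^{10}$ and $J=L^8$, which is allowed because $2qnJ=8m'L^{25}/\varepsilon\le m_1$. We obtain
$$\mathbb E\,p(\pi_0+\pi)\ge\tfrac12\big(p_0-e^{-L^8/16}\big)>p_0/4 .$$
This is impossible, since $\pi$ is never harmless. So with probability at least $1-\varepsilon/2$, all patterns contained in $Z$ are harmless.

**Step 5: stability.** Fix $a\in K$, and let $\pi_a$ be the part of $Z$ that lies in $H_a$. The number of new steps contributing to $\pi_a$ is Poisson with mean at most $m'L^7\rho(H_a)\le1$. It is at most $L^3$ except with probability $e^{-L^3}$, and in that case $\pi_a$ is a pattern.

For a single new step, let $\zeta$ be the sum of $\tilde h_a\xi$ over the light elements of $Z^*$. By Lemma 17, (6) and Cauchy–Schwarz, $\zeta$ is symmetric and
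$$|\zeta|\le\tau_a/L^3,\qquad\mathbb E\zeta^2\le L^{22}\tau_a^2/m .$$
By Bernstein's inequality, $|\tilde h_a(\Sigma Z-\Sigma\pi_a)|\le\tau_a/8$ except with probability $e^{-\Omega(L^3)}$.

Since $|K|\le e^{L^2}$, with probability $1-o(1)$ these statements hold for all $a\in K$ and there are at most $N$ new steps. Assume this, together with the conclusion of Step 4. By Lemma 17, $|h_b(\Sigma Z-\Sigma\pi_a)|\le(2+2L^{10})\sigma_b$ for all $b\in I$. Now (7) and (9) give
$$f_a(z'+\Sigma Z)\ge f_a(z'+\Sigma\pi_a)-\tau_a/4\ge\tau_a/2>\Lambda\sigma_a .$$
Replacing $\mathcal D$ by $\mathcal D'$ changes $f_a$ by at most $\Lambda\sigma_a$. Hence $(\mathcal D',z'+\Sigma Z)$ satisfies $K$ with probability at least $1-\varepsilon$. ∎

## 6 Bounds on Tree Size

### 6.1 The parity program

**Theorem 2** (restated). *Every branch-and-cut tree of order at most $N^{1/7}$ that refutes (Par) has size $N^{\Omega(\log N/\log\log N)}$.*

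*Proof.* Take a tree of size $S$ for (Par), with or without the additional variables of the $N$-fold form. Pulling it back and applying Lemma 6 gives a partition tree for $P_N$ with $S$ leaves. Put
$$d=\lfloor L/30\rfloor,\qquad i_{\max}=\Big\lfloor\frac{\ln N}{330\ln L}\Big\rfloor,$$
and suppose that $S\le(3/2)^{d\,i_{\max}}$. Then $8N+2S\le e^{L^2}$, so Sections 3–5 apply.

Start from the state of Lemma 11, and apply Lemma 14 followed by Lemma 15 a total of $i_{\max}$ times. Each repetition divides $m$ by $L^{55}$, so $m\ge N^{1/6}$ throughout. The final stable state has $|R(K)|\le1$, contradicting Lemma 12. Hence
$$S>(3/2)^{d\,i_{\max}}=N^{\Omega(\log N/\log\log N)}.\qquad∎$$

### 6.2 Scheduling

*Proof of Theorem 3.* Consider the seven forms $x_c$, $T(x)$ and $4x_c-T(x)$ on $\mathbb R^3$. For each such form $\ell$ we create two job types. Let $\psi(x)\in\mathbb R^{14}$ have the entries $2+\ell(x)$ and $2-\ell(x)$ in the corresponding coordinates. Then $\psi(x)\ge0$ exactly when $x\in Q$, and the entries of $\psi(x)$ sum to 28.

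Moreover, $\psi(\mathbb Z^3)=\{y\in\mathbb Z^{14}\mid D_iy=e_i,\ i=1,\dots,11\}$ for eleven integer equations. Seven of them say that paired entries sum to 4. The other four express the last four forms in terms of the first three.

For a large integer constant $C$, set
$$p=C^{12}(1,\dots,1)+\sum_{i=1}^{11}C^{i-1}D_i,\qquad B=28C^{12}+\sum_{i=1}^{11}C^{i-1}e_i .$$
Then $p\,\psi(x)=B$ for all $x$. Conversely, let $y\ge0$ be integral with $py=B$. All entries of $p$ are at least $C^{12}/2$ and $B\le29C^{12}$, so $\|y\|_1\le58$. Thus $py-B$ is a polynomial in $C$ whose integer coefficients are bounded independently of $C$. For large $C$ they must all vanish, and so $y\in\psi(Q\cap\mathbb Z^3)$.

Let $\mathbf n=(N-1)\psi(0)+\psi(\mathbf 1)$. Its entries are at least $2N-3$, and $p\,\mathbf n=NB$. In a solution of (Sched) every machine would therefore be full. This would give $y^j=\psi(x^j)$ for an integer point $x$ of $P_N$, and no such point exists. So (Sched) is infeasible.

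Applied to each brick, $\psi$ sends $P_N$ into the relaxation of (Sched). Since $Q$ has integral vertices, $\psi(Q)$ even lies in the integer hull of the constraints of one machine. Every tree thus pulls back to $P_N$, and the proof of Theorem 2 applies. ∎

### 6.3 The upper bound

*Proof of Theorem 4.* Let $U=\|u-l\|_\infty$. For a set $J$ of bricks, $b'\in\mathbb Z^r$ and $\gamma\in\mathbb Z\cup\{\infty\}$, let $P(J,b',\gamma)$ be the polytope given by the local constraints and bounds of these bricks together with
$$\sum_{j\in J}E_1x^j=b',\qquad\sum_{j\in J}w^jx^j\le\gamma .$$
We recursively refute every such polytope that has no integer point, using only split disjunctions. If $|J|=1$, we branch until all variables are fixed. This takes at most $(U+1)^t$ leaves.

Otherwise, divide $J$ into halves $J_1$ and $J_2$. Branch until the integer vector $b_1=\sum_{j\in J_1}E_1x^j$ is fixed, which gives at most $(Nt\Delta U+1)^r$ cases. If $P(J_1,b_1,\infty)$ has no integer point, refute it recursively.

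If it has one, let $\gamma_1$ be its integer optimum, and branch on whether the cost of $J_1$ is at most $\gamma_1-1$ or at least $\gamma_1$. The first branch projects into $P(J_1,b_1,\gamma_1-1)$ and the second into $P(J_2,b'-b_1,\gamma-\gamma_1)$. Neither has an integer point, so we recurse on both.

The resulting tree has at most $(U+1)^t\big(2(Nt\Delta U+1)^r\big)^{\lceil\log_2N\rceil}=N^{O(\log N)}$ leaves. ∎

## 7 Outlook

On $N$-fold IPs with fixed blocks and polynomially bounded variables, augmentation takes near-linear time, while the worst-case size of the best branch-and-cut tree is $N^{(\log N)^{1-o(1)}}$. Three questions remain.

First, our bounds differ by a factor $\log\log N$ in the exponent. The loss comes from the factor $L^{55}$ in Lemma 15. Is $N^{\Theta(\log N)}$ the true answer?

Second, which bricks are hard? Our proof uses a brick that is symmetric about an integer point, so it does not apply to bricks with binary variables. Is every brick hard whose integer points generate a proper sublattice of the integer points in their affine hull?

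Third, (Par) becomes easy after a reformulation. Every feasible brick can be written as $\sum_cy^j_cv_c$ with integral $y^j$, and the linking row then reads $2\sum_{j,c}y^j_c=3$. A solver could detect this by computing the lattice generated by the solutions of each brick. It would be interesting to evaluate such a presolving step, and the instances (Par) and (Sched), in the experimental framework of [1].
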